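# Constructing matrix geometric means with a single limit process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider processes that repeatedly replace a list of positive definite matrices with finite compositions of weighted two-variable geometric means of its entries. The compositions are chosen independently of the data, and all entries must tend to a common limit. We show that if this limit is a permutation invariant function of the $n$ inputs for all matrix sizes, then the length of the lists is eventually at least the odd part of $n!$. No symmetry of the process is assumed, and its rule may change at every step. The bound is attained for every $n\ge3$. The construction also realizes every subgroup of $\mathfrak S_n$ as the exact isotropy group of a quasi-mean in every size $m\ge2$, which answers a question of Poloni.

## 1. Introduction

**Literature review.** Ando, Li and Mathias [2] listed ten properties that a geometric mean of $n$ positive definite matrices should have, and obtained such a mean from $n-2$ nested limit processes. Bini, Meini and Poloni [5] and Nakamura [11] gave a faster recursion of the same shape. Pálfia [12] studied a single iteration on $n$ matrices, which is much cheaper but loses permutation invariance.

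Poloni [13] investigated whether this trade-off is necessary. He found that a mean of four matrices can be obtained from one iteration on the three matrices
$$(A\#B)\#(C\#D),\qquad (A\#C)\#(B\#D),\qquad (A\#D)\#(B\#C), \tag{1.1}$$
and he gave group-theoretical obstructions to similar shortcuts for $n>4$. These obstructions concern a method of proof. For compositions, they cover only the symmetries that follow formally from those of the ingredients. For limits, they assume that the iteration map itself preserves the group. He also asked whether some quasi-mean has isotropy group exactly the alternating group $\mathfrak A_n$.

Later, Lawson and Lim [10] proved that the Riemannian centroid has all ten properties. Holbrook [6] obtained it as a limit of two-variable means, by a scheme that returns to the inputs infinitely often. Hoshina and Wada [7] have studied unsymmetric versions of the Ando–Li–Mathias iteration.

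As far as we know, it has remained possible that a small unsymmetric iteration, which overwrites its inputs, has a symmetric limit. For commuting matrices this happens already with Pálfia's iteration.

**Notations.** Let $\mathbb P_m$ be the cone of Hermitian positive definite $m\times m$ matrices, with the usual order. For $0\le t\le1$ let $A\#_tB=A(A^{-1}B)^t$, and let $\#=\#_{1/2}$.

A *map* in a finite set $X$ of variables is a family of functions $\mathbb P_m^X\to\mathbb P_m$, one for each $m\ge1$. Equalities and pointwise limits of maps refer to all sizes, unless a size is specified. A permutation $\sigma\in\mathfrak S_n$ acts by substituting $x_{\sigma(i)}$ for $x_i$, and $\operatorname{Stab}(G)=\{\sigma:\sigma G=G\}$ is the *isotropy group* of $G$.

We write $\operatorname{odd}(k)$ for the largest odd divisor of $k$, and put
$$N_n=\operatorname{odd}(n!)\ \ge\ n!/2^{n-1}.$$

**Formulas and processes.** A *formula* is a finite expression built from variables and the operations $\#_t$, $0<t<1$. It is *full* if every variable occurs in it.

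A *process* is a sequence of finite nonempty lists $L_0=(x_1,\dots,x_n),L_1,L_2,\dots$ in which each entry of $L_{k+1}$ is a formula in the entries of $L_k$. Copying an entry is allowed. The process *converges* to a map $G$ if, for every input $\underline A$, the largest distance from $G(\underline A)$ to the value of an entry of $L_k$ tends to zero. Its *width* is $\liminf_k|L_k|$.

**Results.** We prove that, for $n\ge3$, the least width of a process converging to a permutation invariant map is exactly $N_n$ (Theorems 4.1 and 5.2).

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| least width | 3 | 3 | 15 | 45 | 315 | 315 | 2835 | 14175 |

Thus the shortcut (1.1) reflects the equality $N_4=N_3$, and it has an analogue at every power of two.

The lower bound holds in a stronger form. Once the inputs have been replaced by fewer than $N_n$ full formulas, no further compositions or limits of two-variable geometric means, nested or not, can give a permutation invariant map. The lower bound concerns exact invariance in all sizes. It does not cover lists whose entries are themselves limits, as in the recursions of [2, 5].

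Theorem 5.2 also answers Poloni's question on $\mathfrak A_n$ affirmatively, for $n\ge3$ and each fixed size $m\ge2$.

## 2. Formulas and polytopes

**Standard facts.** The operation $\#_t$ is monotone, jointly concave, congruence invariant and self-dual, and it respects direct sums. It equals $A^{1-t}B^t$ on commuting matrices, and $(\alpha A)\#_t(\beta B)=\alpha^{1-t}\beta^t(A\#_tB)$. Moreover [1, 4, 9],
$$(A\#_aB)\#_t(A\#_bB)=A\#_{(1-t)a+tb}B, \tag{2.1}$$
$$(A\#_tB)_{11}\le A_{11}\#_tB_{11}, \tag{2.2}$$
$$A\#_tB=\int_0^1\big((1-\lambda)A^{-1}+\lambda B^{-1}\big)^{-1}d\mu_t(\lambda). \tag{2.3}$$
Here the index $11$ denotes a leading principal block, and $\mu_t$ is a probability measure.

On commuting matrices a formula $p$ equals $\prod_xA_x^{w_x(p)}$, where $w(p)$ is a probability vector, its vector of *weights*. The formula is full exactly when all its weights are positive.

Let $d(A,B)=\min\{c\ge0:e^{-c}A\le B\le e^cA\}$ be the Thompson metric, which is complete. Monotonicity and homogeneity give
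$$d\big(p(\underline A),p(\underline B)\big)\le\sum_xw_x(p)\,d(A_x,B_x). \tag{2.4}$$
Applying this twice, with one of the tuples constant, we get
$$d\big(p(\underline A),q(\underline A)\big)\le\sum_{x,y}w_x(p)w_y(q)\,d(A_x,A_y)\le\Big(1-\sum_xw_x(p)w_x(q)\Big)\operatorname{diam}\underline A. \tag{2.5}$$

Pointwise limits of formulas also have weights and satisfy (2.4). They are *quasi-means* in the sense of [13]: they are monotone, concave, congruence invariant and self-dual, and they satisfy the weighted forms of scalar consistency, homogeneity and the determinant identity. A permutation invariant quasi-mean has all ten Ando–Li–Mathias properties [13, Theorem 2.1].

**The space of formulas.** We now build the set $\mathcal F(X)$ of formulas modulo (2.1). The construction is analogous to the successive adjunction of roots to a free group [3].

The variables are the points of height $0$. At stage $h\ge1$, consider each unordered pair of distinct points of height less than $h$ that do not yet lie on a common segment. Join them by a new *segment*, a copy of $[0,1]$, whose interior points are new and have height $h$. Let $\mathcal F(X)$ be the union of all stages. By construction:

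* any two distinct points lie on exactly one segment;
* a variable is interior to no segment;
* every other point is interior to exactly one segment, called its *own segment*, whose ends have smaller height.

Define $a\#_tb$ by linear interpolation on the segment through $a$ and $b$, and set $a\#_ta=a$. Then (2.1) holds in $\mathcal F(X)$. By (2.1) and induction on height, every assignment of values in $\mathbb P_m$, or in another space $\mathcal F(X')$, to the variables extends uniquely to a homomorphism. In particular, each point defines a map, and permutations of $X$ act on $\mathcal F(X)$, sending segments to segments.

**Lemma 2.1.** *If $H\le\mathfrak S_n$, the $H$-orbit of a full point of $\mathcal F(x_1,\dots,x_n)$ has at least $\operatorname{odd}(|H|)$ elements.*

*Proof.* Let $\sigma$ have odd order and fix a point $p$ that is not a variable. Then $\sigma$ permutes the two ends of the own segment of $p$, so it fixes both. By induction on height, it fixes every variable of positive weight in $p$. The stabilizer of a full point therefore has no nontrivial element of odd order, and is a $2$-group. ∎

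**Polytopes.** A subset of $\mathcal F(X)$ is *convex* if it is closed under all the $\#_t$. A *polytope* is the convex set $\langle L\rangle$ generated by a finite nonempty set $L$. A *vertex* of a convex set $C$ is a point of $C$ that is not of the form $a\#_tb$ with distinct $a,b\in C$ and $0<t<1$. Let $\nu(C)$ be the number of vertices, and let $C\vee D=\langle C\cup D\rangle$.

**Lemma 2.2.** *Let $C=\langle L\rangle$ and $D$ be polytopes.*

1. *If $\Sigma$ is a segment with ends $u,v$, then $C\cap\Sigma$ is the closed interval, possibly empty, spanned by $(L\cap\Sigma)\cup(C\cap\{u,v\})$.*
2. *The vertices of $C$ belong to $L$ and generate $C$.*
3. *If $C\cap D$ is nonempty, it is a polytope, each of its vertices is a vertex of $C$ or of $D$, and*
$$\nu(C\cap D)+\nu(C\vee D)\le\nu(C)+\nu(D). \tag{2.6}$$

*Proof.* Let $J$ be the interval in part 1. A point of $C\cap(\Sigma\setminus J)$ is interior to $\Sigma$. If it lies strictly between two points, both are on $\Sigma$, and one is outside $J$. Hence $C\setminus(\Sigma\setminus J)$ is convex. It contains $L$, so it equals $C$.

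Removing a vertex preserves convexity, so the vertices belong to every generating set.

Next, any convex set $K$ that meets every segment in a closed interval is generated by its vertices. Indeed, a variable in $K$ is a vertex. Any other $p\in K$ lies between the extremes of $K\cap\Sigma$, where $\Sigma$ is its own segment. Each extreme is either an end of $\Sigma$, of smaller height, or a vertex of $K$. Induction on height proves the claim, which applies to $C$ and to $C\cap D$.

If $p\in C\cap D$ is a vertex of neither $C$ nor $D$, both contain a neighbourhood of $p$ in its own segment. So $p$ is not a vertex of $C\cap D$. The vertices of $C\vee D$ are also among those of $C$ and $D$. Finally, a common vertex of $C\cap D$ and $C\vee D$ is a vertex of both $C$ and $D$. Counting gives (2.6). ∎

The next lemma is the uncrossing argument familiar from minimum cuts in networks.

**Lemma 2.3.** *Let $K\subseteq U$ be nonempty convex sets invariant under $H\le\mathfrak S_n$. Suppose that $D$ has the fewest vertices among the polytopes with $K\subseteq D\subseteq U$. Then $\bigcap_{\sigma\in H}\sigma D$ is an $H$-invariant polytope with $\nu(D)$ vertices.*

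*Proof.* The polytopes between $K$ and $U$ are closed under $\cap$, $\vee$ and the action of $H$. By (2.6), the intersection of two minimizers is a minimizer. ∎

## 3. Separating limits of formulas

Let $\overline C$ be the set of maps that are pointwise limits of sequences of points of $C$. This section proves the following result.

**Theorem 3.1.** *Let $C_1,\dots,C_\ell$ be polytopes in $\mathcal F(X)$. If $\overline{C_1},\dots,\overline{C_\ell}$ have a common element, then so do $C_1,\dots,C_\ell$.*

The idea is that the geodesic between two variables can be replaced by an arbitrary continuous curve. A degeneration in larger matrices achieves this for a special family of curves, and analytic continuation gives all the others. Points of the geodesic then become independent variables, which allows an induction.

**Formulas in a curve.** Let $X=\{x,y\}\sqcup W$. A *datum* $(\gamma,\underline B)$ consists of a continuous curve $\gamma:[0,1]\to\mathbb P_m$ and a tuple $\underline B\in\mathbb P_m^W$, for some $m$. Let $\mathcal E$ be the set of functions of the datum given by formulas in finitely many of the $\gamma(\tau)$ and the $B_v$.

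By (2.4), these functions are $1$-Lipschitz for the uniform Thompson distance, and their values at each datum lie in a compact set. The space of data is separable. By the Arzelà–Ascoli theorem, the pointwise closure $\overline{\mathcal E}$ is compact and metrizable.

Call a datum *special* if, for some $r\ge1$,
$$\gamma(\tau)^{-1}=\sum_{j=0}^re^{j\tau}M_j,\qquad M_j\in\mathbb P_m. \tag{3.1}$$

**Lemma 3.2.** *Two elements of $\overline{\mathcal E}$ that agree on special data are equal.*

*Proof.* Write $\operatorname{Re}Z=(Z+Z^*)/2$. Formula (2.3) extends $\#_t$ holomorphically to matrices with positive definite real part. For $c>0$, the set
$$\mathcal K_c=\{Z:\operatorname{Re}Z\ge cI,\ \operatorname{Re}Z^{-1}\ge cI\}$$
is closed under inversion. It is compact and convex, since its second condition reads $\operatorname{Re}Z\ge cZ^*Z$. Hence it is closed under the extended $\#_t$.

Fix $m$, $r$ and $\underline B$. Let $\Omega$ be the convex open set of tuples of complex matrices $(M_0,\dots,M_r)$ such that $\operatorname{Re}\sum_je^{j\tau}M_j>0$ for all $\tau\in[0,1]$. Through (3.1), every element of $\mathcal E$ extends holomorphically to $\Omega$. On a compact subset of $\Omega$, all these extensions take values in one $\mathcal K_c$. By Montel's theorem, the elements of $\overline{\mathcal E}$ extend holomorphically as well.

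The extensions of the two given functions agree when all $M_j>0$, which is an open subset of the Hermitian tuples. So they agree on $\Omega$. For any continuous $\gamma$, the curve $\gamma^{-1}$ is a uniform limit of polynomials in $e^\tau$ with Hermitian coefficients, and the lemma follows by continuity. ∎

**Schur complements.** For $Z\in\mathbb P_{m(r+1)}$, let $Z_{11}$ be the leading $m\times m$ block, and let $s(Z)=((Z^{-1})_{11})^{-1}$. The function $s$ is monotone and homogeneous, and $s(Z)\le Z_{11}$. By (2.2) and self-duality,
$$s(Y\#_tZ)\ge s(Y)\#_ts(Z). \tag{3.2}$$
For $Z>0$ and $0<t<1$, the expression $Y\#_tZ=Z^{1/2}(Z^{-1/2}YZ^{-1/2})^{1-t}Z^{1/2}$ extends continuously to $Y\ge0$. The unit block triangular congruence that takes $Z$ to $s(Z)\oplus Z_{22}$ fixes $M\oplus0$ for every $M\in\mathbb P_m$. Therefore
$$M\oplus0\le Z\iff M\le s(Z),\qquad (M\oplus0)\#_tZ=(M\#_ts(Z))\oplus0. \tag{3.3}$$

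We need an approximate form of (3.3). The factor $t$ in its error term will keep errors from accumulating in long formulas.

**Lemma 3.3.** *Fix the block sizes, $\Lambda\ge1$, $0<\rho<1$ and $\eta>0$. There is $\theta>0$ with the following property. If*
$$0\le Y\le\Lambda I,\quad Y_{11}\ge\Lambda^{-1}I,\quad \Lambda^{-1}I\le Z\le\Lambda I,\quad \|Y-Y_{11}\oplus0\|\le\theta,$$
*then:*

1. *$(Y\#_tZ)_{11}\le e^{\eta t}\,(Y_{11}\#_ts(Z))$ for $0<t\le1-\rho$;*
2. *if $Y\le cZ$ with $c\ge1$, then $Y_{11}\le ce^\eta s(Z)$.*

*Proof.* The function $(\lambda^{1-t}-\lambda)/t$, with value $-\lambda\log\lambda$ at $t=0$, is jointly continuous for $\lambda\ge0$ and $0\le t\le1-\rho$. Hence $(Y\#_tZ-Y)/t$ is uniformly continuous in $(Y,Z,t)$ on the range considered. Compare its leading blocks at $Y$ and at $Y_{11}\oplus0$, using (3.3). For small $\theta$ we obtain
$$\|(Y\#_tZ)_{11}-Y_{11}\#_ts(Z)\|\le t\eta/\Lambda.$$
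Since $Y_{11}\#_ts(Z)\ge\Lambda^{-1}I$, part 1 follows. For part 2, apply (3.3) to $Y_{11}\oplus0\le cZ+\theta I\le c(1+\theta\Lambda)Z$. ∎

**The degeneration.** Given a special datum, choose an invertible matrix $V$ of size $m(r+1)$ whose first block column consists of $M_0^{1/2},\dots,M_r^{1/2}$. For $0<\varepsilon\le1$, define a tuple $\underline A^\varepsilon$ by
$$A_x^{-1}=V^*V,\qquad A_y^{-1}=V^*\operatorname{diag}(I,eI,\dots,e^rI)V,\qquad A_v^\varepsilon=B_v\oplus\varepsilon I\quad(v\in W).$$
The matrices $A_x,A_y$ do not depend on $\varepsilon$, and $s(A_x\#_\tau A_y)=\gamma(\tau)$.

A formula without variables from $W$ equals $x\#_\tau y$ for a unique *parameter* $\tau\in[0,1]$. For any formula $R$, define $R^\flat\in\mathcal E$ by replacing each maximal subformula of this kind with the corresponding $\gamma(\tau)$, and each $v\in W$ with $B_v$.

For a finite list $L$ of formulas, let $J_L$ be the interval, possibly empty, spanned by the parameters of those members that have no variables from $W$. Let $\mathcal E_L\subseteq\mathcal E$ consist of all formulas in the $R^\flat$ with $R\in L$ and the $\gamma(\tau)$ with $\tau\in J_L$.

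**Lemma 3.4.** *If $G\in\overline{\langle L\rangle}$, there is $E\in\overline{\mathcal E_L}$ such that, on every special datum,*
$$E(\gamma,\underline B)=\lim_{\varepsilon\downarrow0}s\big(G(\underline A^\varepsilon)\big).$$

*Proof.* The limit exists by monotonicity. It need not commute with the limit that defines $G$, so we first truncate the approximating formulas.

*Step 1: truncation.* Let $\omega(q)$ be the total weight of $W$ in a formula $q$. Choose $\omega_0\in(0,1]$ not exceeding any positive value of $\omega$ on subformulas of members of $L$, and fix $0<\delta<\omega_0$. Let $p$ be a formula in the members of $L$, written out in the variables. Call a subformula $q$ of $p$ *light* if $\omega(q)<\delta$, and *heavy* otherwise.

We assign a number $\tau_q$ to each light $q$. If $\omega(q)=0$, it is the parameter of $q$. If $0<\omega(q)<\delta$, then $q$ is not a subformula of a member of $L$, so it is a formula in members of $L$. Those members that involve $W$ have total weight at most $\delta/\omega_0<1$ in it. Replace each of them by one of the other members, and let $\tau_q\in J_L$ be the parameter of the result. In both cases, (2.4) and (2.5) give
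$$d\big(q(\underline A^\varepsilon),Z_q\big)\le\kappa_\varepsilon,\qquad\text{where } Z_q=A_x\#_{\tau_q}A_y,\quad\kappa_\varepsilon=\frac{\delta}{\omega_0}\operatorname{diam}\underline A^\varepsilon. \tag{3.4}$$

Define $q^\delta=\gamma(\tau_q)$ if $q$ is light, $v^\delta=B_v$ if $v\in W$, and $q^\delta=a^\delta\#_tb^\delta$ if $q=a\#_tb$ is heavy. Then $R^\delta=R^\flat$ for $R\in L$, and $p^\delta\in\mathcal E_L$. None of these choices depends on the datum. In the next two steps we fix a special datum.

*Step 2: upper bound.* For every $\varepsilon$ and every subformula $q$,
$$q^\delta\le e^{\kappa_\varepsilon}s\big(q(\underline A^\varepsilon)\big). \tag{3.5}$$
For light $q$ this follows from (3.4), and for $q\in W$ it is immediate. The remaining cases follow by induction from (3.2).

*Step 3: lower bound.* We claim that for each $\eta>0$ there is an $\varepsilon$, independent of $p$, such that
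$$s\big(p(\underline A^\varepsilon)\big)\le e^{\kappa_1+\eta}p^\delta. \tag{3.6}$$
For light $q$, monotonicity and (3.4) give
$$q(\underline A^\varepsilon)\le q(\underline A^1)\le e^{\kappa_1}Z_q. \tag{3.7}$$
This proves (3.6) when $p$ is light.

Choose $\Lambda$ so that all entries of $\underline A^1$ lie between $\Lambda^{-1}I$ and $\Lambda I$. Comparison with commuting matrices shows that
$$\Lambda^{-1}\big(I\oplus\varepsilon^{\omega(q)}I\big)\le q(\underline A^\varepsilon)\le\Lambda\big(I\oplus\varepsilon^{\omega(q)}I\big).$$
Thus $Y=q(\underline A^\varepsilon)$ satisfies $\|Y-Y_{11}\oplus0\|\le2\Lambda\varepsilon^{\omega(q)/2}$. Take $\varepsilon$ so small that Lemma 3.3, with $\rho=\delta/2$, applies to $Y$ whenever $\omega(q)\ge\delta/2$. For all such subformulas we prove by induction that
$$q(\underline A^\varepsilon)_{11}\le e^{\kappa_1+\eta}q^\delta. \tag{3.8}$$

If $q$ is light, use (3.7) and part 2 of Lemma 3.3. If $q\in W$, the inequality is immediate. Let $q=a\#_tb$ be heavy. If both $\omega(a)$ and $\omega(b)$ are at least $\delta/2$, use (2.2) and the inductive hypothesis.

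Otherwise we may assume $\omega(b)<\delta/2$, exchanging the roles of $a$ and $b$ if necessary. Then $(1-t)\omega(a)\ge\delta/2$, so both $1-t$ and $\omega(a)$ are at least $\delta/2$. By (3.7), part 1 of Lemma 3.3 and the inductive hypothesis,
$$q(\underline A^\varepsilon)_{11}\le e^{\kappa_1t}\big(a(\underline A^\varepsilon)\#_tZ_b\big)_{11}\le e^{(\kappa_1+\eta)t}\big(a(\underline A^\varepsilon)_{11}\#_tb^\delta\big)\le e^{\kappa_1+\eta}\,(a^\delta\#_tb^\delta).$$
This proves (3.8). Since $s(Z)\le Z_{11}$, it also proves (3.6) for heavy $p$.

*Step 4: passage to the limit.* Let $p_k$ be formulas in the members of $L$ with $p_k\to G$. Let $E_\delta\in\overline{\mathcal E_L}$ be a limit point of the $p_k^\delta$, and let $E$ be a limit point of the $E_\delta$ as $\delta\to0$. On a special datum, write $g$ for the limit in the statement, so that $g\le s(G(\underline A^\varepsilon))$ for all $\varepsilon$. Since $\eta$ is arbitrary, (3.5) and (3.6) give
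$$e^{-\kappa_1}g\le E_\delta(\gamma,\underline B)\le e^{\kappa_\varepsilon}s\big(G(\underline A^\varepsilon)\big)\qquad(0<\varepsilon\le1).$$
Let $\delta\to0$, and then $\varepsilon\to0$. ∎

**Proof of Theorem 3.1.** Write $C_i=\langle L_i\rangle$, where $L_i$ is a finite list of formulas, and let $G\in\bigcap_i\overline{C_i}$. We use induction on the total number of operation symbols in the lists, for all finite sets $X$ at once.

If there are none, the lists consist of variables. The weight vector of $G$ is then supported on each $L_i$, so the lists share a variable.

Otherwise some subformula has the form $x\#_ty$ with $x,y$ variables. If $x=y$, replace it by $x$ and apply the inductive hypothesis. If $x\ne y$, Lemma 3.4 gives functions $E_i\in\overline{\mathcal E_{L_i}}$ that agree on special data. By Lemma 3.2 they are all the same function $E$.

Let $T\subset[0,1]$ be the finite set consisting of $0$, $1$ and all $\tau$ such that $\gamma(\tau)$ occurs in some $R^\flat$ with $R\in\bigcup_iL_i$. Take the new set of variables $X'=W\cup\{z_\tau:\tau\in T\}$. Let $L_i'$ consist of

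* the formulas $R^\flat$ for $R\in L_i$, with $z_\tau$ written for $\gamma(\tau)$ and $v$ for $B_v$;
* the variables $z_\tau$ for $\tau\in T\cap J_{L_i}$.

These lists have fewer operation symbols in total.

Given values for $X'$, let $\gamma$ be the curve that takes the value of $z_\tau$ at each $\tau\in T$ and is interpolated by $\#_t$ between consecutive points of $T$. If $J_{L_i}$ is nonempty, its ends belong to $T$. Hence, on these curves, every element of $\mathcal E_{L_i}$ is given by a point of $\langle L_i'\rangle$. The restriction of $E$ is therefore a common element of the sets $\overline{\langle L_i'\rangle}$. By induction, the polytopes $\langle L_i'\rangle$ have a common point.

The homomorphism $\mathcal F(X')\to\mathcal F(X)$ that fixes $W$ and sends $z_\tau$ to $x\#_\tau y$ maps $L_i'$ into $C_i$. It sends this common point into $\bigcap_iC_i$. ∎

## 4. Symmetries of means obtained as limits

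**The lower bound.** Theorem 3.1 turns the symmetry of a limit into the symmetry of a finite set of formulas.

**Theorem 4.1.** *Let $R_1,\dots,R_N$ be full formulas in $n$ variables, and let $G$ be a pointwise limit, in all sizes, of formulas in $R_1,\dots,R_N$. Then*
$$N\ge\operatorname{odd}(|\operatorname{Stab}(G)|).$$
*In particular, every process converging to a map that is permutation invariant in all sizes has width at least $N_n$.*

*Proof.* Put $H=\operatorname{Stab}(G)$ and $C=\langle R_1,\dots,R_N\rangle$. For each $\sigma\in H$ we have $G=\sigma G\in\overline{\sigma C}$. By Theorem 3.1, the set $K=\bigcap_{\sigma\in H}\sigma C$ is nonempty.

The set $U$ of full points is convex and $H$-invariant, and $K\subseteq C\subseteq U$. Lemma 2.3 gives an $H$-invariant polytope in $U$ with at most $N$ vertices. Its vertices form a nonempty union of orbits of full points, so Lemma 2.1 gives the bound.

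Now let a process converge to a permutation invariant map $G$. The weights of $G$ all equal $1/n$. Convergence on scalars shows that all entries of $L_k$ are full for large $k$. Since $G\in\overline{\langle L_k\rangle}$, we get $|L_k|\ge N_n$ for these $k$. ∎

By (2.4), limits of formulas are closed under composition and under further limits. Thus Theorem 4.1 applies to $G=Q(R_1,\dots,R_N)$ whenever $Q$ is assembled from the means of [2, 5, 12, 13] and the Riemannian centroid.

Fullness cannot be dropped. With indices taken modulo $n$, Holbrook's sequence $Y_k=Y_{k-1}\#_{1/k}A_k$ converges to the centroid [6]. It stores only $n+1$ matrices, but $n$ of them are always the inputs.

**Lists of $n$ matrices.** The iterations of [13, Section 4] act on $n$-tuples. When $n\ge5$ and their components are formulas, already the first nontrivial step rules out a symmetric limit.

**Theorem 4.2.** *Let $n\ge5$, and let $R_1,\dots,R_n$ be any formulas in $n$ variables. If some pointwise limit of formulas in $R_1,\dots,R_n$ is permutation invariant in all sizes, then the $R_i$ are, as maps, the $n$ variables in some order.*

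*Proof.* By Lemma 2.1, a point with $j$ positive weights has an $\mathfrak S_n$-orbit of size at least $\binom njN_j$. This exceeds $n$ for $2\le j\le n$. Indeed, $\binom nj>n$ for $2\le j\le n-2$, while $N_{n-1}\ge3$ and $N_n\ge n!/2^{n-1}>n$. Hence the only invariant polytope with at most $n$ vertices is $\mathcal F(X)$ itself.

Let $C=\langle R_1,\dots,R_n\rangle$. As before, $K=\bigcap_\sigma\sigma C$ is nonempty. By Lemma 2.3 with $U=\mathcal F(X)$, the least number of vertices of a polytope containing $K$ is $n$. So $C$ is a minimizer, and the same lemma gives $K=\mathcal F(X)$. Thus $C$ contains all the variables. They are vertices of $C$, so they occur among the $R_i$. ∎

**Example 4.3.** For $n\ge3$, let $H$ be the isotropy group of the limit of Pálfia's iteration $A_i\leftarrow A_i\#A_{i+1}$. It contains the dihedral group $\mathfrak D_n$. Let $C$ be generated by the points $x_i\#x_{i+1}$, which we identify with the sides of an $n$-gon.

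By Theorem 3.1 and Lemma 2.2, $\bigcap_{\sigma\in H}\sigma C$ is a polytope whose vertices have the form $x_i\#x_j$. By part 1 of that lemma, such a point lies in $C$ only if it is a side. The vertices thus form a nonempty $H$-invariant set of sides, which must contain all of them. Hence $H=\mathfrak D_n$.

## 5. An optimal process and its cost

**Invariant formulas.** The construction extends (1.1), where the three matrices correspond to the cosets of a Sylow $2$-subgroup of $\mathfrak S_4$. The use of the action on cosets is taken from [13].

**Lemma 5.1.** *If a finite $2$-group $P$ acts on a finite nonempty set of variables, there is a $P$-invariant formula that uses only $\#$ and contains each variable exactly once.*

*Proof.* We use induction on the number of variables, the case of one variable being trivial. If the action is intransitive, split the set into two invariant parts and take the mean of their formulas.

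If it is transitive, a point stabilizer lies in a subgroup $P'$ of index $2$. This subgroup has two orbits, exchanged by any $g\in P\setminus P'$. Take $q\#gq$, where $q$ is the formula for $P'$ on one orbit. ∎

**Theorem 5.2.** *Let $n\ge3$ and $H\le\mathfrak S_n$. There is a convergent process, using only $\#$, with the following properties.*

1. *For $k\ge1$, the list $L_k$ consists of $\operatorname{odd}(|H|)$ full formulas, and $L_{k+1}$ is obtained from it by a rule independent of $k$.*
2. *Its limit is a quasi-mean whose isotropy group on $\mathbb P_m$ is exactly $H$, for each $m\ge2$.*

*For $H=\mathfrak S_n$ the limit has all ten Ando–Li–Mathias properties, and the process can be chosen to use at most $\binom n2N_n$ two-variable means per step.*

*Proof.* *The process.* Let $P$ be a Sylow $2$-subgroup of $H$. The lists will be indexed by the $\operatorname{odd}(|H|)$ cosets $hP$.

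Choose a formula $z$ in $x_1,\dots,x_{n-1}$ that uses only $\#$ and has distinct positive weights. This is possible because a complete binary tree realizes any dyadic probability vector. Put $u=z\#x_n$. Apply Lemma 5.1 to the action of $P$ on itself by left translation, and substitute $gu$ for the variable indexed by $g$. This gives a full $P$-invariant formula $R$. Set $L_1=(hR)_{hP}$.

Let $\Gamma$ be a generating set of $H$ that contains the identity and is closed under conjugation, for instance $H$ itself. The set $\{gP:g\in\Gamma\}$ is $P$-invariant. Let $F$ be the formula of Lemma 5.1 in the corresponding variables $Y_{gP}$, and define the rule $S$ by
$$S(\underline Y)_{hP}=(hF)(\underline Y).$$
It is well defined, and it commutes with the action of $H$ on the cosets.

*Convergence.* The component $hP$ of $S^k$ contains $Y_{hg_1\cdots g_kP}$ for all $g_1,\dots,g_k\in\Gamma$. So some power of $S$ has only full components. By (2.5), this power contracts the diameter by a fixed factor less than $1$. Again by (2.5), the distance from a current entry to any later entry is at most the current diameter. Hence all entries converge to a common limit $G$, which is a quasi-mean. Since $H$ permutes the entries of each $L_k$, it fixes $G$.

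*Exactness of the isotropy group.* Since $G$ respects direct sums, it suffices to take $m=2$. Running the construction with independent variables in place of the $hu$ shows that $G=Q((hu)_{h\in H})$, where $Q$ is a limit of formulas. The map $Q$ is invariant under left translation by $H$, so its weights all equal $1/|H|$.

Let $\xi$ be a unit vector, put $A_n=\xi\xi^*+\varepsilon(I-\xi\xi^*)$, and let $\varepsilon\downarrow0$. We use two observations.

* If $Y^\varepsilon\downarrow c\,\xi\xi^*$ with $c>0$, and $Z>0$ is fixed, then $Y^\varepsilon\#_tZ\downarrow c^{1-t}(\xi^*Z^{-1}\xi)^{-t}\xi\xi^*$ by (3.3).
* If $Y_j^\varepsilon\downarrow c_j\xi\xi^*$ with $c_j>0$, then a quasi-mean of the $Y_j^\varepsilon$ with weights $w_j$ decreases to $\prod_jc_j^{w_j}\,\xi\xi^*$. To see this, fix $0<\eta<1$. For small $\varepsilon$, each $Y_j^\varepsilon$ lies between $(1-\eta)c_j\xi\xi^*+c'I$ and $c_j\xi\xi^*+\eta I$, for some $c'>0$ depending on $\varepsilon$ and $\eta$. All these bounds commute, so monotonicity gives the claim.

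It follows that
$$G(\underline A)\ \longrightarrow\ \prod_q\big(\xi^*q(\underline A)^{-1}\xi\big)^{-\alpha_q}\,\xi\xi^*,\qquad\alpha_q>0, \tag{5.1}$$
where $q$ runs over the maximal subformulas without $x_n$ of the formulas $hu$, $h\in H$.

Take $A_j=\operatorname{diag}(1,e^{-a_j})$ with $a_j>0$ for $j<n$, and $\xi=(\sqrt{1-\theta},\sqrt\theta)^T$ with $0<\theta<1$. Then
$$\xi^*q(\underline A)^{-1}\xi=1-\theta+\theta e^{w(q)\cdot a}.$$
The logarithmic derivative in $\theta$ of the product in (5.1) is a rational function. No cancellation occurs, since all $\alpha_q$ are positive. Its poles therefore determine the set of numbers $w(q)\cdot a$.

Suppose that $\sigma G=G$ on $\mathbb P_2$. The same computation applies to $\sigma G$, with the formulas $\sigma hu$. Choose $a$ so that it separates the finitely many weight vectors that occur. The formula $z$ occurs in the product for $G$. Hence some $q$ in the product for $\sigma G$ has $w(q)=w(z)$.

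This $q$ involves $n-1$ variables, so it is $\sigma hz$ for some $h\in H$ with $\sigma h(n)=n$. The weights of $z$ are distinct, so $\sigma h$ is the identity. Thus $\sigma\in H$.

*The symmetric case.* For $H=\mathfrak S_n$, the limit is a permutation invariant quasi-mean, hence has all ten properties. Exactness is now automatic, so we may take for $R$ the formula of Lemma 5.1 in $x_1,\dots,x_n$, which has $n-1$ operations. Let $\Gamma$ consist of the identity and the transpositions. Then $F$ has at most $\binom n2$ operations, which gives the stated cost. ∎

**Example 5.3.** For $n=4$ and $H=\mathfrak S_4$, the last choice of $R$ gives the starting list (1.1). For $n=5$ it gives the fifteen distinct rearrangements of $((A\#B)\#(C\#D))\#E$. By Theorem 4.1, no fourteen full formulas can take their place, whatever their lengths and weights.

## 6. Conclusions

**Research lines.** A single limit process of two-variable geometric means needs exactly $N_n$ matrices to reach a limit that is permutation invariant in all sizes. In this model, the factorial growth predicted in [13] is therefore unavoidable up to an exponential factor, independently of how invariance is proved.

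The case $N=1$ of Theorem 4.1 concerns a single finite formula. For rational weights, identities between finite formulas can also be approached through Jaikin-Zapirain's theorem that free $\mathbb Q$-groups are residually torsion-free nilpotent [8]. We have not used that theorem, since our problem is to separate limits of formulas of unbounded length.

The following questions are not settled here.

* Does the lower bound hold when invariance is required in only one size $m\ge2$? Our proof enlarges the matrices at each step of the induction.
* Can an iteration with a fixed rule made of formulas, which keeps its inputs and has polynomially many working matrices, converge to a symmetric mean? Holbrook's scheme changes its weight at every step.
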